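# Algorithms for Scheduling Malleable Tasks Without Resizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A malleable task has a workload, a deadline and a parallelism bound, and the number of machines serving it may change at any moment. We ask how much this freedom is worth. We consider independent tasks that are all available at time 0 and have linear speedup up to their parallelism bounds. Time is continuous, and the machines of a task need not be contiguous. Suppose that the tasks can meet their deadlines on $C$ machines with resizing. Our core result is that, for every $1\le M\le 2C-1$, they can be run on $M$ machines, each without interruption on a fixed set of machines, so that every task finishes by $\frac{2C}{M+1}$ times its deadline. The factor is best possible for $M\ge C-1$. On $2C-1$ machines no deadline is missed, and every task with parallelism bound at most $C$ runs at that bound. We also show that three separate clusters of $C$ machines always suffice to meet all deadlines without resizing, while two may not. Hence at least $1/3$ of the optimal social welfare can be kept without resizing, and on some instances only $2/5$ can. As a further application, we obtain a 2-approximation for peak demand minimization with a common release time and individual deadlines.

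## 1 Introduction

Batch jobs on a cluster are commonly modelled as *malleable tasks* [1], [2]. The scheduler may raise or lower the number of machines serving such a task at any moment, within a parallelism bound. Wu and Loiseau [1] characterized the sets of tasks that can meet their deadlines on $C$ machines by a family of inequalities, called the *boundary condition*. From it they derived algorithms for social welfare, for the number of machines and for weighted completion times. These algorithms resize tasks freely. In practice a resize means moving data or restarting from a checkpoint, and many programs do not support it. We therefore ask:

> If a set of tasks satisfies the boundary condition, what does it cost to run it with no resizing and no interruption?

When every parallelism bound is one, this is a question about the power of preemption, and the answer is a factor of about two [5], [6], [7]. Parallel tasks add a second obstacle: a wide task cannot start until many machines are free together, and those machines idle while it waits. For a common deadline, Steinberg's theorem [8] shows that a factor of two still suffices. For parallel tasks with individual deadlines, we know of no earlier tight bound.

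### 1.1 Our Results

Call a schedule *fixed-width* if each task runs without interruption on a constant number of machines, at most its parallelism bound. Call it *full-width* if this number equals the bound for every task. All results assume independent tasks released at time 0 and continuous time, as defined in Section 2.

**Core result** (Section 3). Let the tasks be feasible on $C$ machines with resizing, and let $1\le M\le 2C-1$. With $O(n^2)$ arithmetic operations we compute a fixed-width schedule of the $n$ tasks on $M$ machines in which every task finishes by $\frac{2C}{M+1}$ times its deadline. Tasks with parallelism bound at most $\frac{M+1}{2}$ run at full width. For $M\ge C-1$ the factor cannot be improved, even for sequential tasks. Thus, in this range, parallelism adds nothing to the worst-case cost of giving up malleability.

**Applications** (Sections 4 and 5). We treat the three objectives of [1].

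1. *Social welfare.* Every set that is feasible on $C$ machines splits into three sets, each with a fixed-width schedule on $C$ machines that meets all deadlines. Two sets do not always suffice, although they do for sequential tasks. The worst-case fraction of the welfare that survives without resizing therefore lies in $[1/3,\,2/5]$. We do not determine it exactly.
2. *Machine minimization.* We compute a fixed-width schedule on at most $2\,\mathrm{OPT}-1$ machines, and likewise a full-width one. The full-width problem is peak demand minimization with a common release time and individual deadlines.
3. *Completion times.* Every malleable schedule on $C$ machines can be made fixed-width on the same machines, with each completion time multiplied by at most $2-\frac{2}{C+1}$. This is tight.

**Technical Difference.** The algorithms of [1] respect the capacity at every moment and let the tasks change shape. We keep the shapes and, at first, respect only the *cumulative* capacity, which is the quantity that the boundary condition controls. We then move each task as early as this constraint allows. The resulting load is small except for at most one task between consecutive times at which the constraint is tight, and an area argument finds room for that task. The same state reduces the question about three clusters to a colouring theorem for weighted intervals.

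### 1.2 Related works

Jain *et al.* [2] gave a $\frac{C-k}{C}\cdot\frac{s-1}{s}$-approximation for the social welfare of malleable tasks. Here $k$ is the largest parallelism bound and $s$ is the least ratio of a deadline to a minimum execution time. This was improved to $\frac{s-1}{s}$ in [1] and to $\frac{C-k}{C}$ by Guo and Shen [3]. Beaumont *et al.* [4] showed that achievable completion times can be reached with $O(n)$ reallocations in total. Tasks whose width is chosen once are usually called *moldable*; see [15] for algorithms for them under other speedup assumptions.

For sequential tasks, the ratio $2-\frac{2}{C+1}$ between non-preemptive and preemptive makespan is classical [5]. Yu and Zhang [6] gave a 2-approximation for machine minimization with a common release time. Megow and Zondervan [7] recently proved that $2C-1$ machines suffice to remove migration, even with release dates. With a common release time this also removes preemption, so it implies our core result for sequential tasks and $M=2C-1$. Our contribution concerns parallel tasks, and the lower-bound instance in Theorem 1 is the standard sequential one.

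Full-width machine minimization with a common deadline is known as demand strip packing. A ratio of 2 follows from [8], and better ratios are $\frac53+\epsilon$ [9], [10] and $\frac32+\epsilon$ [11]. Packing such tasks into several clusters is studied in [14]. For tasks with time windows, Yaw *et al.* [12] gave a 4-approximation for a special case with a common arrival time, and Liu *et al.* [13] gave a logarithmic ratio in general. We know of no earlier ratio of 2 for individual deadlines and arbitrary widths.

Two of our ideas have precedents. Gálvez *et al.* [9] also push tasks to the left, though under a bound on the load at each moment. Colouring intervals with the help of a point of low load in each of them goes back to Kierstead and Trotter [16].

## 2 Model and Problem Description

There is a set $\mathcal T=\{T_1,\dots,T_n\}$ of tasks, all available at time 0. Task $T_i$ has a value $v_i\ge0$, a workload $D_i>0$, a deadline $d_i>0$ and an integer parallelism bound $k_i\ge1$. Its minimum execution time is $p_i=D_i/k_i$. In statements about running time, the data are rational.

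A *malleable schedule* on $C$ machines consists of step functions $y_i:[0,\infty)\to\{0,\dots,k_i\}$ with $\int y_i=D_i$ and $\sum_i y_i(t)\le C$ for all $t$. The set $\mathcal T$ is *$C$-feasible* if it has such a schedule with $y_i(t)=0$ for $t\ge d_i$.

A *fixed-width schedule* gives $T_i$ a width $w_i\in\{1,\dots,k_i\}$ and a start time $S_i\ge0$, and runs it during $[S_i,S_i+D_i/w_i)$. Its *load* at time $t$ is the total width of the tasks running at $t$. It is a schedule on $M$ machines if its load never exceeds $M$. Each task can then keep one set of machines throughout: scan the start times in order and hand out any free machines. The schedule has *stretch* $\rho$ if every $T_i$ finishes by $\rho d_i$.

Time in [1] is divided into slots. A slot schedule is a malleable schedule in our sense, so our upper bounds apply to every set that is feasible in [1]. Our fixed-width schedules may, however, start tasks at fractional times. Section 5.1 shows when they can be aligned with slots.

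**Table 1: Main notation**

| Notation | Explanation |
|---|---|
| $c$ | the rate at which cumulative capacity grows |
| $I_i=[S_i,E_i)$ | the interval of $T_i$ in a placement, with $E_i=S_i+p_i$ |
| $W(t)$, $W(t^-)$ | the load of a placement at $t$, and just before $t$ |
| $\sigma(t)$ | the surplus $ct-\int_0^tW$ |
| $(\alpha,\beta)$, $g$ | a gap and its length |
| $A(t)$, $B(t)$ | the falling and rising parts of the load in a gap |

## 3 Fixed-Width Schedule

We first describe a state in which all tasks have full width and the load has a simple form. We then give an algorithm that reaches this state and turns it into a schedule.

### 3.1 Settled State

**Definition 1.** A *placement* gives each task a start time $S_i\ge 0$ and runs it at width $k_i$ during $I_i$, with no bound on the load $W$. For $c>0$, it is *$c$-paced* if
$$\sigma(t):=ct-\int_0^tW(u)\,du\ \ge\ 0\qquad\text{for all }t\ge0 .$$

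For $c=C$, the next lemma is the necessity of the boundary condition of [1], in continuous time.

**Lemma 1.** *Let $\mathcal T$ be $C$-feasible, let $0<c\le C$, and put $\rho=C/c$. Then $E_i=\rho d_i$ defines a $c$-paced placement.*

*Proof.* Feasibility gives $p_i\le d_i$, so $S_i\ge0$. Take a malleable schedule $(y_i)$ that meets the deadlines, and consider the rates $y_i(t/\rho)/\rho$. They sum to at most $c$. The $i$-th rate is at most $k_i$ and delivers $D_i$ by time $\rho d_i$. By time $t$ it has therefore delivered at least
$$\max\bigl\{0,\ D_i-k_i\max\{0,\rho d_i-t\}\bigr\}.$$
This is exactly the work that the placement does on $T_i$ by time $t$. Summing over $i$ gives $\int_0^tW\le ct$. ∎

**Definition 2.** A $c$-paced placement is *settled* if no single start time can be decreased so that the result is still a $c$-paced placement. A time $t$ is *tight* if $\sigma(t)=0$. A *gap* is a maximal open interval of non-tight times. A task is *loose* if $I_i$ contains no tight time. In every gap that contains loose tasks we choose one of them and call it the *floater* of the gap.

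Time 0 is tight and the last gap is unbounded. Since $\sigma$ is nonnegative and piecewise linear, every finite endpoint of a gap is one of the times $0,S_i,E_i$.

**Lemma 2.** *In a settled placement, $W(\tau)\le c$ at every tight time $\tau$. For every gap $(\alpha,\beta)$, with $g=\beta-\alpha$, the following hold.*

1. *Every loose task $T_i$ in the gap has $E_i=\beta$ and $W(\beta^-)-k_i<c$.*
2. *If the gap has no floater, then $W<2c$ throughout the gap.*
3. *If the gap has a floater $T_j$, then $p_j<g<\infty$, and the load of the other tasks on $[\alpha,\beta)$ can be written as $A+B$. Here $A$ and $B$ are right-continuous step functions with integer values in $[0,c]$, $A$ is non-increasing, $B$ is non-decreasing, and*
$$\int_\alpha^\beta(c-A-B)=D_j. \tag{1}$$

*Proof.* The right derivative of $\sigma$ at $t$ is $c-W(t)$. Hence $W(\tau)\le c$ at a tight time, and $W(\alpha)<c$ because $\sigma$ is positive just after $\alpha$.

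For part 1, a loose task in the gap has $\alpha<S_i$ and $E_i\le\beta$. Decreasing $S_i$ by $\epsilon$ lowers $\sigma(t)$ by at most $k_i\min\{\epsilon,E_i-t\}$ for $t\in[S_i-\epsilon,E_i]$, and changes nothing elsewhere. Fix $t_1\in(\alpha,S_i)$. If $E_i<\beta$, then $\sigma$ has a positive minimum on $[t_1,E_i]$. A small decrease is then possible, which is a contradiction. So $E_i=\beta$.

Suppose next that $W(\beta^-)-c\ge k_i$. Choose $t_2\in(S_i,\beta)$ such that $W$ is constant on $[t_2,\beta)$. On this interval,
$$\sigma(t)=(W(\beta^-)-c)(\beta-t)\ge k_i(\beta-t).$$
On $[t_1,t_2]$, $\sigma$ has a positive minimum. Again a small decrease is possible, which is a contradiction.

For part 2, every task running in the gap contains a tight time, so it runs at $\alpha$ or at $\beta$. Thus $W(t)\le W(\alpha)+W(\beta)<2c$, where the second term is absent if $\beta=\infty$.

For part 3, we have $\alpha<S_j$ and $E_j=\beta$, so $p_j<g<\infty$. Let $A$ be the load of the tasks that run at $\alpha$. It is non-increasing and at most $W(\alpha)$. Let $B$ be the load of the remaining tasks other than $T_j$. Each of these that meets the gap either runs at $\beta$ or is loose, so it ends no earlier than $\beta$. Hence $B$ is non-decreasing and $B\le W(\beta^-)-k_j<c$. Finally, $\alpha$ and $\beta$ are tight, so $\int_\alpha^\beta W=cg$. This is (1). ∎

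### 3.2 Scheduling Algorithm

#### 3.2.1 Overview

The input is a $c$-paced placement, where $2c$ is an integer and $c\ge1$. The algorithm has two phases.

- **Settle** moves tasks earlier until the placement is settled.
- **Refit** removes each floater and puts it back elsewhere in its own gap, narrowing it if necessary.

We prove the following.

**Proposition 1.** *Let $2c\ge2$ be an integer. From a $c$-paced placement, Settle and Refit compute a fixed-width schedule on $2c-1$ machines in which no task finishes later than in the placement. Every task with $k_i\le c$ has width $k_i$. The algorithm uses $O(n^2)$ arithmetic operations on numbers of polynomial length.*

#### 3.2.2 Phase 1

**Settle** considers $i=1,\dots,n$ once each. It replaces $S_i$ by the least nonnegative value for which the placement stays $c$-paced.

**Lemma 3.** *These least values exist, and Settle returns a settled placement. It uses $O(n^2)$ arithmetic operations on numbers of polynomial length.*

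*Proof.* See the Appendix. ∎

#### 3.2.3 Phase 2

Fix a gap $(\alpha,\beta)$ with floater $T_j$, and let $A$ and $B$ be as in Lemma 2. The next lemma shows that the area $D_j$ freed by the floater cannot all be scattered in short pieces.

**Lemma 4.** *If $0<w\le c$ and $D_j/w\le g$, then $[\alpha,\beta)$ contains a half-open interval of length $D_j/w$ on which $A+B+w<2c$.*

*Proof.* Call a time *crowded* if $A+B\ge2c-w$ there, and *free* otherwise. At a crowded time $A+B\ge c$. The interval $[\alpha,\beta)$ splits into maximal half-open intervals that are alternately crowded and free. Suppose that every free interval has length at most $\ell$, where $0\le\ell<D_j/w$.

Since $D_j/w\le g$, there is a crowded interval. Choose one time in each crowded interval, say $x_1<\dots<x_q$. Put
$$\delta_0=c-A(x_1),\qquad \delta_m=A(x_m)-A(x_{m+1})\quad(1\le m<q),\qquad \delta_q=c-B(x_q).$$
These numbers are nonnegative, and their sum is $2c-A(x_q)-B(x_q)\le w$.

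By monotonicity, $c-A-B\le\delta_0$ before $x_1$, and $c-A-B\le\delta_q$ after $x_q$. Between $x_m$ and $x_{m+1}$ we have $A\ge A(x_{m+1})$ and $B\ge B(x_m)\ge c-A(x_m)$, so $c-A-B\le\delta_m$.

Each of these $q+1$ ranges contains at most one free interval, and $c-A-B\le0$ at crowded times. By (1),
$$D_j=\int_\alpha^\beta(c-A-B)\le\ell\sum_{m=0}^q\delta_m\le\ell w<D_j ,$$
a contradiction. ∎

One case is left, in which the floater nearly fills its gap.

**Lemma 5.** *Let $c=h+\frac12$ for an integer $h\ge1$, and suppose that $D_j>hg$. Then $[\alpha,\beta)$ contains a half-open interval of length $D_j/(h+1)$ on which $A+B\le h-1$.*

*Proof.* See the Appendix. ∎

**Refit** gives each floater $T_j$ a width $w_j$ and a new interval as follows.

1. If $k_j\le c$, take $w_j=k_j$ and use Lemma 4. It applies because $p_j<g$.
2. If $k_j>c$ and $D_j\le\lfloor c\rfloor g$, take $w_j=\lfloor c\rfloor$ and use Lemma 4.
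3. Otherwise $k_j>c$ and $D_j>\lfloor c\rfloor g$. By (1) we have $D_j\le cg$, so $c$ is not an integer. Take $w_j=\lceil c\rceil\le k_j$ and use Lemma 5.

*Proof of Proposition 1.* Settle only moves tasks earlier. Refit keeps each floater within $[\alpha,\beta)$, and $\beta$ was its finishing time. So no task finishes later.

If a gap has a floater, the new load on $[\alpha,\beta)$ is below $2c$ while the floater runs, by Lemmas 4 and 5. At the other times of $[\alpha,\beta)$ it is $A+B\le W(\alpha)+B<2c$. Everywhere else the load is unchanged, and it is below $2c$ by Lemma 2. Loads are integers, so they are at most $2c-1$.

Each new interval is found by one scan of $O(n)$ breakpoints. Together with Lemma 3, this gives the running time. ∎

We can now state the main result of this section.

**Theorem 1.** *Let $\mathcal T$ be $C$-feasible and let $1\le M\le2C-1$. Then $\mathcal T$ has a fixed-width schedule on $M$ machines with stretch $\frac{2C}{M+1}$, in which every task with $k_i\le\frac{M+1}{2}$ has width $k_i$. It can be computed with $O(n^2)$ arithmetic operations. If $M\ge C-1$, some $C$-feasible set admits no smaller stretch on $M$ machines.*

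*Proof.* Apply Lemma 1 and Proposition 1 with $c=\frac{M+1}2$.

For the lower bound, take $M+1$ tasks with $k_i=1$, $D_i=C$ and $d_i=M+1$. Run $T_i$ in the unit slots $i,\dots,i+C-1$, taken modulo $M+1$. As $C\le M+1$, every slot holds exactly $C$ tasks, so the set is $C$-feasible. In a fixed-width schedule on $M$ machines, two tasks share a machine, and one of them finishes at time $2C$ or later. ∎

**Remarks.** For $M=2C-1$ the stretch is 1, and the schedule is full-width if all $k_i\le C$. For $M=C\ge2$, narrowing cannot be avoided. The two tasks $(k_i,D_i,d_i)=(1,C,C)$ and $(C,\,C(C-1),\,C)$ form a $C$-feasible set. At full width they cannot overlap, which forces stretch $2-\frac1C>\frac{2C}{C+1}$.

## 4 Applications: Part I

In this section we keep both the deadlines and the size $C$ of a cluster, and ask how many clusters are needed. Each task must stay within one cluster. For sequential tasks, the $2C-1$ machines of Theorem 1 fit into two clusters. For parallel tasks, two clusters are not enough.

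**Proposition 2.** *There is a 4-feasible set of five tasks, no three of which have a fixed-width schedule on 4 machines that meets their deadlines.*

*Proof.* The table lists the tasks and a malleable schedule that uses exactly 4 machines throughout $[0,365)$.

| | $k_i$ | $D_i$ | $d_i$ | malleable schedule | $[d_i-p_i,\ p_i)$ |
|---|---|---|---|---|---|
| $T_1$ | 4 | 40 | 13 | 4 on $[0,9)$; 1 on $[9,13)$ | $[3,10)$ |
| $T_2$ | 2 | 48 | 33 | 2 on $[9,33)$ | $[9,24)$ |
| $T_3$ | 2 | 184 | 115 | 1 on $[13,33)$; 2 on $[33,115)$ | $[23,92)$ |
| $T_4$ | 4 | 1096 | 365 | 1 on $[33,101)$; 2 on $[101,115)$; 4 on $[115,365)$ | $[91,274)$ |
| $T_5$ | 1 | 92 | 101 | 1 on $[9,101)$ | $[9,92)$ |

Every task has $D_i>(k_i-1)d_i$. A fixed-width schedule must therefore give it width $k_i$, and it then runs throughout the interval in the last column. Looking at times 9, 23 and 91, none of the sets
$$\{T_1,T_2\},\quad\{T_1,T_5\},\quad\{T_2,T_3,T_5\},\quad\{T_3,T_4\},\quad\{T_4,T_5\}$$
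fits on 4 machines. Every set of three tasks contains one of them. ∎

We show that three clusters always suffice. The main step is a statement about weighted intervals.

### 4.1 Notation

A *system* consists of indices $1,\dots,m$ and finitely many *items*. An item is a nonempty set of consecutive indices with a positive weight. The items containing any one index must have total weight at most 1.

A colouring of the items is *valid* if, for each $1\le x<m$ and each colour, the items of that colour meeting $\{x,x+1\}$ have total weight at most 1.

An item is a *singleton* if it has one index, and *long* otherwise. A system is *reduced* if every index $x$ carries exactly one singleton, and the weight $u_x$ of that singleton exceeds $1/3$.

### 4.2 A Colouring Theorem

**Lemma 6.** *Finding a valid 3-colouring of a system reduces in polynomial time to finding one of a reduced system.*

*Proof.* See the Appendix. ∎

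**Lemma 7.** *Every reduced system has a valid 3-colouring, which can be found in polynomial time.*

*Proof.* For $1\le x<m$, let $a_x$, $b_x$ and $r_x$ be the total weights of the long items that end at $x$, start at $x+1$, and contain both indices, respectively. Put $e_x=a_x+b_x+r_x-1$. We have $u_x+a_x+r_x\le1$ and $u_{x+1}+b_x+r_x\le1$. These give
$$u_x+u_{x+1}+r_x\le1-e_x,\qquad e_x<\tfrac13,\qquad a_x<\tfrac23,\qquad a_x\ge e_x+u_{x+1}>2e_x. \tag{2}$$

The colours are red, blue and grey. A bar exchanges red and blue. Singletons will be red or blue. Each long item gets a red or blue *label*, and in the end it either takes that colour or is grey.

*Forward pass.* Give singleton 1 the colour $\chi_1=$ red, and label red the long items starting at 1. For $x=1,\dots,m-1$, do the following.

- Give the label $\bar\chi_x$ to the long items starting at $x+1$.
- If $e_x\le0$, put $F_x=\emptyset$ and $\chi_{x+1}=\bar\chi_x$.
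- If $e_x>0$, split the long items ending at $x$ by their labels, which are already assigned. Let $F_x$ be a heavier of the two classes, and let $\chi_{x+1}$ be the opposite of its label. By (2), $F_x$ weighs more than $e_x$.

Singleton $x$ receives the colour $\chi_x$.

*Backward pass.* Colour all long items grey. For $x=m-1,\dots,1$, check whether the grey items meeting $\{x,x+1\}$ weigh more than 1. If so, recolour the items of $F_x$ with their label.

Fix $x$. The items meeting $\{x,x+1\}$ have their final colours after step $x$ of the backward pass. If that step recolours, then $e_x>0$, and the grey weight falls from at most $1+e_x$ by more than $e_x$. So grey satisfies the condition at $x$.

For red and blue, note two facts. A non-grey long item starting at $x+1$ has colour $\bar\chi_x$. A non-grey long item ending at $x$ belongs to $F_x$ and has colour $\bar\chi_{x+1}$. We consider only items meeting $\{x,x+1\}$.

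*Case 1: $\chi_{x+1}\ne\chi_x$.* No item of colour $\chi_x$ starts at $x+1$, so all of them contain $x$. No item of colour $\chi_{x+1}$ ends at $x$, so all of them contain $x+1$. Each colour therefore weighs at most 1.

*Case 2: $\chi_{x+1}=\chi_x$.* Then $e_x>0$. Colour $\chi_x$ has only the two singletons and items containing both indices, so it weighs less than 1 by (2). Colour $\bar\chi_x$ has only long items. If $F_x$ stayed grey, they all contain $x+1$ and weigh at most 1. If $F_x$ was recoloured, then just before that step the non-grey long items weighed less than $e_x$. After it they weigh less than $e_x+a_x$, which is less than 1 by (2). ∎

**Proposition 3.** *Consider finitely many weighted intervals on the real line. Suppose that each contains a point at which the total weight is at most 1. Then they can be coloured in polynomial time with three colours so that each colour has weight at most 1 at every point.*

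*Proof.* Choose such a point in each interval, and list the chosen points as $z_1<\dots<z_m$. Replace each interval by the set of indices of the chosen points that it contains. This gives a system, which we colour by Lemmas 6 and 7.

Every interval containing a point of $[z_x,z_{x+1}]$ contains $z_x$ or $z_{x+1}$, so validity gives the claim there. Every interval containing a point $t\le z_1$ contains $z_1$, so the total weight at $t$ is at most 1. Points $t\ge z_m$ are symmetric. ∎

### 4.3 Algorithm Design

A floater need not contain a point of low load. We create such a point by spreading the floater over its gap.

**Theorem 2.** *Every $C$-feasible set can be partitioned in polynomial time into three sets, each with a fixed-width schedule on $C$ machines that meets all deadlines. The number three cannot be lowered in general.*

*Proof.* The last claim is Proposition 2. For the first, apply Lemma 1 with $c=C$ and run Settle. Let $\eta$ be one third of the least distance between two distinct times among $0,S_i,E_i$. We give each task a width and a *reserved interval* $J_i$.

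- A task that is not a floater keeps its width $k_i$ and its position, and $J_i=I_i$.
- The floater $T_j$ of a gap $(\alpha,\beta)$ gets width $w_j=\lceil D_j/g\rceil$ and starts at $\alpha$. We put $J_j=[\alpha+\eta,\beta-\eta]$.

Since $p_j<g$, we have $w_j\le k_j$. The floater finishes by $\beta=E_j\le d_j$, so all deadlines are met.

For a time $t\in[\alpha,\beta)$ in a gap with floater $T_j$, let $t'$ be the point of $J_j$ nearest to $t$. For all other times let $t'=t$. By the choice of $\eta$, the same non-floaters run at $t$ and at $t'$. Hence every task running at $t$ has $t'$ in its reserved interval.

We claim that each reserved interval contains a point where the total reserved width is at most $C$.

- If $T_i$ is not loose, take a tight time in $I_i$. No floater reserves it, so Lemma 2 applies.
- If $T_i$ is loose but is not the floater $T_j$ of its gap, take $\beta-\eta/2$. By Lemma 2, this point lies in $I_i$ and the reserved width there is $W(\beta^-)-k_j<C$.
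- For a floater $T_j$, equation (1) gives a time $t\in[\alpha,\beta)$ with $A(t)+B(t)\le C-D_j/g$. The left side is an integer, so it is at most $C-w_j$. Take $t'$.

Apply Proposition 3 to the reserved intervals with weights $w_i/C$. The tasks of one colour that run at any time $t$ all reserve $t'$, so their total width is at most $C$. ∎

The *social welfare* of a schedule is the total value of the tasks that it completes by their deadlines.

**Corollary 1.** *On $C$ machines, the optimal social welfare of fixed-width schedules is at least $1/3$ of that of malleable schedules. On some instances it is exactly $2/5$ of it.*

*Proof.* Apply Theorem 2 to the tasks completed by an optimal malleable schedule, and keep the most valuable part. For the second claim, give unit values to the tasks of Proposition 2. At most two can be completed, and $T_2$ and $T_3$ can be completed together. ∎

The conversion is efficient, so it also applies to the sets chosen by the algorithms of [1], [2], [3].

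## 5 Applications: Part II

We now apply Section 3 to the other two objectives.

### 5.1 Machine Minimization

Assume that $p_i\le d_i$ for all $i$, since otherwise no number of machines suffices. Let $k=\max_i k_i$.

**Proposition 4.** *Let $\mathrm{OPT}$ be the least number of machines of a fixed-width schedule that meets all deadlines. Such a schedule on at most $2\,\mathrm{OPT}-1$ machines can be computed with $O(n^2)$ arithmetic operations. The same holds with "full-width" in place of "fixed-width". In that case, if all $p_i$ are integers, all start times can be made integers.*

*Proof.* Consider the placement $E_i=d_i$, and let $c_0$ be the least positive integer for which it is $c_0$-paced. It suffices to test the surplus at the breakpoints, so $c_0$ is found by sorting and one scan.

A fixed-width schedule is a malleable schedule, so Lemma 1 gives $\mathrm{OPT}\ge c_0$. Apply Proposition 1 with $c=c_0$. For full width we also have $\mathrm{OPT}\ge k$, and we apply it with $c=\max\{c_0,k\}$.

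If the $p_i$ are integers, round every start time down. For an integer $t$, task $T_i$ now runs in $[t,t+1)$ exactly when $S_i<t+1\le S_i+p_i$. This holds exactly when it previously ran just before time $t+1$. So the maximum load does not grow. ∎

Reading $k_i$ as a power demand, the full-width statement is the 2-approximation for peak demand minimization announced in Section 1.

### 5.2 Minimizing Weighted Completion Times

**Proposition 5.** *For every malleable schedule on $C$ machines with completion times $t_1,\dots,t_n$, there is a fixed-width schedule on $C$ machines in which each $T_i$ finishes by $\left(2-\frac2{C+1}\right)t_i$. For every $C$, the factor is best possible.*

*Proof.* Use the $t_i$ as deadlines and apply Theorem 1 with $M=C$. ∎

One conversion thus serves the maximum weighted completion time, the total weighted completion time, and every other monotone norm of the completion times. Each grows by a factor of at most $2-\frac{2}{C+1}$.

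## 6 Conclusion

We measured the cost of forbidding resizing and interruption for malleable tasks with a common release time. A set that is feasible on $C$ machines needs, in the worst case, exactly $2C-1$ machines, or stretch exactly $2-\frac2{C+1}$ on the same machines. The trade-off between these two points is $\frac{2C}{M+1}$. With separate clusters of $C$ machines, three always suffice and two may not.

Two questions remain. The first is the exact fraction of the social welfare that survives, which we have only placed between $1/3$ and $2/5$. The second is how these bounds improve when every task has large slackness $d_i/p_i$.

## Appendix

*Proof of Lemma 3.* Consider step $i$, and let $R(t)$ be the surplus of the current placement with $T_i$ removed. Then $R\ge0$, $R(0)=0$, and $R(t)\to\infty$. A start time $S\ge 0$ keeps the placement $c$-paced exactly when
$$\min\{D_i,\ k_i\max\{0,t-S\}\}\le R(t)\qquad\text{for all }t\ge0.$$
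Equivalently, $S\ge t-R(t)/k_i$ whenever $R(t)<D_i$. The time $t=0$ contributes the condition $S\ge0$. So the least admissible start time is
$$\sup\{\,t-R(t)/k_i:\ R(t)<D_i\,\}.$$
Later steps move other tasks earlier, which can only lower $R$. Hence $T_i$ cannot be moved earlier afterwards, and the final placement is settled.

The function $R$ is piecewise linear with $O(n)$ pieces. The supremum is the value of $t-R(t)/k_i$ at 0, at a breakpoint, or at a point where a piece of nonzero slope reaches the level $D_i$. One scan finds it. The sorted list of breakpoints is updated in $O(n)$ operations, so the total is $O(n^2)$.

Let $Q$ be a common denominator of the workloads and of the current start and end times. On each piece, $R(t)=\gamma t+\delta$, where $Q\delta$ and $2\gamma$ are integers and $|\gamma|\le c+\sum_jk_j$. After the step, either $2k_iQ$ or $|2\gamma|Q$ is a common denominator, for one such $\gamma\neq0$. Each step therefore multiplies the denominator by an integer of polynomial length. Start times only decrease, so all numbers have polynomial length. ∎

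*Proof of Lemma 5.* By (1), $\int_\alpha^\beta(A+B)=\theta g$, where $D_j=(c-\theta)g$ and $0\le\theta<\frac12$. The functions $A$ and $B$ take nonnegative integer values, so both vanish at some time $t_0$. Then $B=0$ before $t_0$ and $A=0$ after $t_0$. Thus $A+B$ is first non-increasing and then non-decreasing, and the set $\{A+B\le h-1\}$ is a half-open interval.

Outside this interval $A+B\ge h$, so the interval has length at least $g(1-\theta/h)$. It remains to check that
$$1-\frac\theta h\ \ge\ \frac{h+\frac12-\theta}{h+1}.$$
After clearing denominators this reads $h/2\ge\theta$, which holds. ∎

*Proof of Lemma 6.* Apply the first applicable rule below, and repeat until none applies. Each rule removes an item or an index. In each case we show how to recover a valid colouring.

1. *Two items have the same set of indices.* Merge them and add their weights. Both take the colour of the merged item.
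2. *An index $x$ carries no singleton.* Delete $x$. Every item stays nonempty and keeps its colour. Each item that contained $x$ contains $x-1$ or $x+1$. If $1<x<m$, validity at the new pair $\{x-1,x+1\}$ therefore implies validity at $\{x-1,x\}$ and at $\{x,x+1\}$. If $x$ is the first or last index, all items meeting the one affected pair contain its other index, so they weigh at most 1.
3. *A singleton $\{x\}$ has weight at most $1/3$.* Delete it and colour the rest. Rule 1 did not apply, so every other item meeting $\{x-1,x,x+1\}$ contains $x-1$ or $x+1$. These items weigh at most 2 in total, so some colour has weight at most $2/3$ among them. Give the singleton that colour.

When no rule applies, the system is reduced or empty. ∎
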